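# Learning a Linear System Before It Mixes: Minimax Excess Risk under Symmetric Infinite-Variance Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how learning from one heavy-tailed trajectory depends on the speed of mixing. Blocking arguments, such as that of Lu et al. [2026], need a trajectory longer than the mixing time. We determine how far this can be improved in their system identification example: absolute-loss prediction, under the stationary law, for an $n$-dimensional linear system with spectral radius at most $1-1/\tau$. The dimension is fixed. The noise is i.i.d. and symmetric, with nondegenerate densities and a bounded moment of order $\gamma\in(1,2]$.

For $n\ge2$, large $\tau$ and $\delta\le1/10$, the length necessary and sufficient to reach a fixed accuracy with probability $1-\delta$ has order
$$\tau^{\,1-\frac{\gamma-1}{n\gamma}}\log(1/\delta).$$
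This holds for a system started at rest, and for a stationary system when $\delta$ is below a fixed negative power of $\tau$. It follows from a minimax rate with four regimes, which we identify up to constant factors. For $\gamma<2$, unlike for $\gamma=2$, a power of $\tau$ stays in the rate however long the trajectory is. For stationary data at fixed confidence, we prove a lower bound with the smaller exponent $1-2(\gamma-1)/(n\gamma)$, up to a logarithm.

## 1 Introduction

Empirical risk minimization on a dependent trajectory is usually analyzed by extracting nearly independent observations. Lu et al. [2026] combine this method with logarithmic truncation. For a stable linear system whose noise has a finite $\gamma$-th moment, their Corollary 3 bounds the excess risk by a multiple of $(c_\beta T)^{-(\gamma-1)/\gamma}\log(T/\delta)$. Here $T$ is the trajectory length, $c_\beta$ is the exponential mixing rate, and the multiple involves moments of the state. The bound becomes small only when $T$ exceeds the mixing time $1/c_\beta$.

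It is unclear how much of this cost is real. The parameters of a linear system can be estimated without mixing [Simchowitz et al., 2018]. Excess risk, however, is evaluated under the stationary law, which includes states that a short trajectory has not reached. Heavy tails widen this gap, because a shock too rare to appear in the sample can dominate the risk for as long as it persists. We quantify both effects through the relaxation time $\tau$, the inverse distance of the spectrum from the unit circle, which plays the role of $1/c_\beta$.

**Main Contribution.** Our results concern fixed dimension and symmetric, nondegenerate noise.

1. We prove a lower bound that is explicit in $T$, $\tau$ and $\delta$, in the range $T\gtrsim\tau^{1/n}\log(1/\delta)$. It applies from rest, and to stationary data when $\delta\le\tau^{-C_0}$ for a constant $C_0$.
2. We match it up to constants, from any initial state, with an estimator that uses neither $\tau$ nor $\gamma$. For $n\ge2$, the resulting sample complexity is a power of $\tau$ strictly between $0$ and $1$. Scalar systems admit a bound free of $\tau$.
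3. We show that for $n\ge2$ a power of $\tau$ is necessary even for stationary data at fixed confidence.

**Related work.** Two lines of research are closest.

*Learning without mixing.* For the square loss, Ziemann and Tu [2022] and Ziemann et al. [2024] remove the mixing time from the leading term after a burn-in, under hypercontractivity or related moment conditions. Our rate shows that the analogous statement for the absolute loss fails when $\gamma<2$. Tu et al. [2024] bound the risk of least squares on horizons longer than the training horizon through a ratio of Gramians. Theirs is the closest antecedent of our short-trajectory regimes. Tsiamis and Pappas [2021] use chains of integrators as hard instances for identification, as we do.

*Linear systems with heavy tails.* Davis et al. [1992] give the asymptotics of absolute-loss estimation for a fixed infinite-variance autoregression. Wang et al. [2024] study robust absolute-loss regression for heavy-tailed time series, including vector autoregressions. Kanakeri and Mitra [2025] assume four moments and independent trajectories. Yang and Shin [2026] treat one trajectory with more than two moments. To our knowledge, none of these works determines the minimax dependence of the stationary risk on $\tau$.

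Our proofs borrow several devices: rare-event lower bounds [Devroye et al., 2016], prefiltering [Simchowitz et al., 2019], a robust scatter functional [Kent and Tyler, 1991], the convexity argument of Pollard [1991], and aggregation by a deep point [Kamp et al., 2017].

## 2 Problem statement and preliminaries

We observe $x_0,\dots,x_T\in\mathbb R^n$, where
$$x_{t+1}=Fx_t+\varepsilon_t. \tag{1}$$
The $\varepsilon_t$, $t\geq 0$, are i.i.d. and independent of $x_0$. This is the closed loop of Lu et al. [2026], with $F=A+BK$ for a feedback gain $K$. Their loss depends on $(A,B)$ only through $F$. Fix $n\ge1$, $\gamma\in(1,2]$ and $\sigma\ge10n$.

**Assumption 1** (Relaxation time)**.** *The spectral radius of $F$ is at most $1-1/\tau$, where $\tau\ge2$.*

**Assumption 2** (Symmetric nondegenerate noise)**.** *The vectors $\varepsilon$ and $-\varepsilon$ have the same law, and $\mathbb E\|\varepsilon\|^\gamma\le\sigma$. For every unit vector $v$, the variable $\langle v,\varepsilon\rangle$ has a density bounded by $\sigma$. Each coordinate of $\varepsilon$ has density at least $1/\sigma$ on $[-1,1]$.*

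Let $x=\sum_{k\ge0}F^k\varepsilon_{-1-k}$ be a stationary state, independent of $\varepsilon$. The excess risk of a matrix $G$ is
$$\mathcal E(G)=\mathbb E\|Fx+\varepsilon-Gx\|_1-\mathbb E\|\varepsilon\|_1 .$$
Let $\mathcal R^{\rm stat}(T,\tau,\delta)$ be the infimum of all $s$ for which some estimator satisfies $\mathbb P(\mathcal E(\widehat F)>s)\le\delta$ for every stationary system obeying Assumptions 1 and 2. Define $\mathcal R^{\rm rest}$ in the same way for $x_0=0$. Positive constants $c,C$ depend only on $n,\gamma,\sigma$ unless stated otherwise.

Let $\phi(u)=u^2/2$ for $|u|\le1$, and $\phi(u)=|u|-1/2$ otherwise. This function is convex and $1$-Lipschitz, and
$$\tfrac12\min(u^2,|u|)\le\phi(u)\le\min(u^2,|u|),\qquad s\phi(u)\le\phi(su)\le s^2\phi(u)\quad(s\ge1).$$
For a coordinate $\xi$ of $\varepsilon$, put $\varphi(u)=\mathbb E[|\xi-u|-|\xi|]=2\int_0^{|u|}\mathbb P(0<\xi\le s)\,ds$. Assumption 2 gives $(2/\sigma)\phi\le\varphi\le2\sigma\phi$. Hence
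$$\mathcal E(G)\asymp\sum_{\Delta\text{ a row of }G-F}\mathbb E\phi(\langle\Delta,x\rangle). \tag{2}$$

## 3 Segmented absolute-loss estimator

Write $L=\log(1/\delta)$ and $N=T/L$. Split the trajectory into $\lceil L\rceil$ consecutive segments of $\lfloor T/\lceil L\rceil\rfloor$ transitions. On each segment, estimate row $i$ of $F$ by a minimizer of
$$\vartheta\mapsto\sum_t\big|x^{(i)}_{t+1}-\langle\vartheta,x_t\rangle\big|.$$
Let row $i$ of $\widehat F$ be a centerpoint of these estimates. This is a point such that every closed halfspace containing it contains at least a fraction $1/(n+1)$ of the estimates. Such a point always exists [Rado, 1946].

### 3.1 Main Result

Define
$$h=\frac{\max(1,\tau/N)^{\,n-1/2}}{\sqrt{\tau N}},\qquad M=\max\{h^{-1},N^{1/\gamma},\tau^{1/\gamma}\},\qquad r(\tau,N)=\tau hM^{1-\gamma}. \tag{3}$$

**Theorem 1** (Minimax excess risk)**.** *There are constants $N_0$ and $C_0$, depending only on $n,\gamma,\sigma$, such that the following holds for $\tau\ge2$, $\delta\le1/10$ and $N\ge N_0$.*

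*(i) Under Assumptions 1 and 2, from any initial state, $\mathcal E(\widehat F)\le Cr(\tau,N)$ with probability at least $1-\delta$.*

*(ii) If $N\ge\tau^{1/n}$, then $\mathcal R^{\rm rest}\ge cr(\tau,N)$. If also $\delta\le\tau^{-C_0}$, then $\mathcal R^{\rm stat}\ge cr(\tau,N)$.*

Formula (3) describes the hard instance. Shocks of size $M$ occur with probability of order $M^{-\gamma}$, and the sample misses them. Each one causes a prediction error of order $hM$ for about $\tau$ steps. With
$$\kappa=1-\frac{\gamma-1}{n\gamma},$$
the rate has four regimes, the last of which is absent when $\gamma=2$.

| Range of $N=T/\log(1/\delta)$ | $r(\tau,N)$ |
|---|---|
| $N\le\tau^\kappa$ | $(\tau^\kappa/N)^{n}$ |
| $\tau^\kappa\le N\le\tau$ | $(\tau^\kappa/N)^{n\gamma}$ |
| $\tau\le N\le\tau^{\gamma/(2-\gamma)}$ | $\tau^{1-\gamma/2}N^{-\gamma/2}$ |
| $N\ge\tau^{\gamma/(2-\gamma)}$ | $\tau^{1/2}N^{1/\gamma-3/2}$ |

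At $N=\tau$, the risk has already fallen to $\tau^{1-\gamma}$. For $\gamma=2$, the rate from then on is $1/N$. For $\gamma<2$, a power of $\tau$ remains.

**Corollary 1** (Sample complexity)**.** *Let $n\ge2$ and $\delta\le1/10$, and fix an accuracy $\epsilon>0$. For all sufficiently large $\tau$, the least $T$ with $\mathcal R^{\rm rest}\le\epsilon$ has order $\tau^\kappa\log(1/\delta)$, with constants that also depend on $\epsilon$. The same holds for $\mathcal R^{\rm stat}$ if $\delta\le\tau^{-C_0}$.*

For example, with $n=2$ and $\gamma=3/2$, the required length has order $\tau^{5/6}\log(1/\delta)$.

The stationary case of Theorem 1(ii) uses the rare event that $x_0$ is near the origin. The next bound uses typical initial states.

**Theorem 2** (Stationary data at fixed confidence)**.** *Let $n\ge2$, $\tau\ge4$, $T\ge1$ and $\delta\le1/4$. Then $\mathcal R^{\rm stat}\ge c\,\tau h_1M_1^{1-\gamma}$, where*
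$$h_1=\frac{\max(1,\tau/T)^{(n-1)/2}}{\sqrt{\tau T}},\qquad M_1=\max\{h_1^{-1},T^{1/\gamma},(\tau\log\tau)^{1/\gamma}\}.$$

For $T\ge\tau$ we have $(\tau\log\tau)^{1/\gamma}\le C/h_1$, so this matches Theorem 1(i) at fixed $\delta$. For shorter trajectories and large $\tau$, it shows that a fixed accuracy requires $T\gtrsim\tau^{2\kappa-1}/\sqrt{\log\tau}$.

**Remark 1.** *The hard matrices in Theorem 1 have entries in $[0,1]$, and their noise has a positive density. Their stationary trajectories are exponentially $\beta$-mixing [Mokkadem, 1988]. For $\gamma<2$ and a parameter set containing these matrices, the lower bound therefore applies within the setting of Corollary 3 of Lu et al. [2026].*

### 3.2 Examples

**Scalar systems.** When $n=1$, the condition in Theorem 1(ii) excludes $N<\tau$. The rate really is different in that range, because an estimate close to $\pm1$ can be rounded.

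**Corollary 2** (No mixing requirement in dimension one)**.** *Let $n=1$, $\delta\le1/10$ and $\tau\ge N\ge C$. Then $\mathcal R^{\rm rest}\asymp N^{1-\gamma}$ and $\mathcal R^{\rm stat}\le CN^{1-\gamma}$. The last bound is tight if $\delta\le N^{-C_0}$.*

**Degenerate noise.** Some density condition is needed for any gain over the exponent $(\gamma-1)/\gamma$. Take $n=2$ and $F=\pm e_1e_2^\top$. Let $\varepsilon$ equal $\pm q^{-1/\gamma}e_2$ with probability $q/2$ each, and $0$ otherwise, where $q=1/(8N)$, $N\ge1$ and $\delta\le1/10$.

Under either sign of $F$, the stationary sample vanishes with probability $(1-q)^{T+2}>2\delta$. By Jensen's inequality, $\mathcal E(G)\ge|G_{12}\mp1|\,q^{1-1/\gamma}$. So under one of the two signs, any estimator has risk at least $(8N)^{-(\gamma-1)/\gamma}$ with probability above $\delta$.

## 4 Conclusion and discussion

Under Assumption 2, a linear system can be learned in a vanishing fraction of its relaxation time. In the settings of Corollary 1, the factor saved is $\tau^{(\gamma-1)/(n\gamma)}$, which shrinks as the dimension grows or the tails become heavier.

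Three limitations remain. For stationary data at fixed confidence, we locate the sample complexity exponent only between $2\kappa-1$ and $\kappa$. We do not track how the constants depend on $n$. Finally, our upper bound uses symmetry of the noise, which Lu et al. [2026] do not require.

## A Proof of Lemma 1

In Appendices A–C, $N$ denotes the integer length of one segment. This changes $N$, and hence $r$, by a bounded factor. Fix $\eta\in(0,1)$ and a level $R\ge1$. In Appendices A and B, constants may depend on $\eta$ but **not on $R$**. We take $N$ large in terms of $n,\gamma,\sigma,\eta,R$.

**A filter.** Set $p=1/(288n)$, $b_0=\lceil4n/(p\eta)\rceil$, $j=\lfloor N/(3nb_0)\rfloor$ and $J=nj$. Thus $j\asymp N$. Let $\lambda_1,\dots,\lambda_n$ be the eigenvalues of $F$, and define real coefficients by
$$\prod_l(1-\lambda_l^jz)=\sum_{i=0}^nf_iz^i,\qquad\prod_l(1-\lambda_l^jz)^{-1}=\sum_{i\ge0}d_iz^i.$$
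Then
$$\sum_i|f_i|\le2^n,\qquad|d_i|\le(i+1)^{n-1}e^{-ij/\tau}. \tag{4}$$
Put $P_k=\sum_if_iF^{k-ij}$, where negative powers are read as zero. By Cayley–Hamilton for $F^j$, we have $P_k=0$ unless $0\le k<J$. Moreover,
$$F^k=\sum_id_iP_{k-ij},\qquad w_t:=\sum_if_ix_{t-ij}=\sum_{k=0}^{J-1}P_k\varepsilon_{t-1-k}\quad(t\ge J). \tag{5}$$
The blocks $W_b=(w_t:3Jb+J\le t<3Jb+3J)$, for $0\le b<b_0$, are therefore i.i.d. and do not depend on $x_0$, however large $\tau$ is.

**A norm.** For a finite real sequence $u$, let $\|u\|_\phi=\inf\{s>0:\sum_t\phi(u_t/s)\le R\}$. This norm is invariant under shifts and does not increase when terms are deleted. For sequences of length at most $N$,
$$R\min(\|u\|_\phi,\|u\|_\phi^2)\le\sum_t\phi(u_t)\le R\max(\|u\|_\phi,\|u\|_\phi^2),\qquad\sum_t|u_t|\le3\sqrt{NR}\,\|u\|_\phi. \tag{6}$$
The last bound follows from $|u|\le\sqrt{2\phi(u)}+\phi(u)$ and $N\ge R$.

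For a sequence $y$ of vectors, write $\Delta\cdot y=(\langle\Delta,y_t\rangle)_t$. Let $X=(x_t)_{0\le t<N}$.

**Lemma 1.** *There are a deterministic Euclidean norm $|\cdot|_*$ and a symmetric set $\mathcal A\subset\mathbb R^n$, not depending on $x_0$, with the following properties. Write*
$$\varepsilon_t'=\varepsilon_t1\{\varepsilon_t\in\mathcal A\},\qquad z_t=\sum_{0\le s<t}F^{t-1-s}\varepsilon_s',\qquad\|y\|_\diamond=\sup_{|\Delta|_*\le1}\|\Delta\cdot y\|_\phi .$$

*(a) With probability at least $1-\eta$, $\|\Delta\cdot X\|_\phi\ge c|\Delta|_*$ for all $\Delta$.*

*(b) $q:=\mathbb P(\varepsilon\notin\mathcal A)\le C/N$.*

*(c) The sequence $z=(z_t)_{0\le t<N}$ satisfies $\mathbb E\|z\|_\diamond^2\le C$.*

*(d) If $|\Delta|_*\le1$, then*
$$\mathbb E\phi\Big(\sum_k\langle\Delta,P_k\varepsilon_k'\rangle\Big)\le\frac{CR}N,\qquad\sum_k\|P_k^\top\Delta\|^2\le\frac{CR}N.$$

*Proof.* Each $w_t$ equals $\varepsilon_{t-1}$ plus a function of earlier noise, and the noise charges no affine hyperplane. So the vectors in $W_b$ span $\mathbb R^n$ almost surely. John's ellipsoid theorem then gives i.i.d. matrices $Q_b\succ0$ with
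$$\|\Delta\cdot W_b\|_\phi^2\le\Delta^\top Q_b\Delta\le n\|\Delta\cdot W_b\|_\phi^2.$$

Consider the function
$$U\mapsto\mathbb E\log(1+\operatorname{tr}UQ_0)-p\log\det U,\qquad U\succ0.$$
It is finite because the noise has a first moment. Choose $s_0>0$ with $\mathbb P(Q_0\succeq s_0I)\ge1/2$. The function is at least $\frac12\log(1+s_0\|U\|)-p\log\det U$. Since $np<1/2$, it tends to infinity as $U$ leaves the compact subsets of the positive definite cone. It therefore has a minimizer $U$, at which
$$\mathbb E\frac{Q_0}{1+\operatorname{tr}UQ_0}=pU^{-1}. \tag{7}$$
Set $|\Delta|_*^2=\Delta^\top U^{-1}\Delta$. Multiplying (7) by $U$, taking traces and applying Markov's inequality gives
$$\mathbb P(\|W_0\|_\diamond>1)\le\mathbb P(\operatorname{tr}UQ_0>1)\le2np=1/144. \tag{8}$$

(a) Let $\Xi_b=U^{1/2}Q_bU^{1/2}/(1+\operatorname{tr}UQ_b)$. Then $\mathbb E\Xi_b=pI$ and $\mathbb E\|\Xi_b\|_F^2\le\mathbb E\operatorname{tr}\Xi_b=np$. By Chebyshev's inequality, $\sum_b\Xi_b\succeq(pb_0/2)I$ except with probability $4n/(pb_0)\le\eta$. On that event, for every $\Delta$ some block has $\Delta^\top Q_b\Delta\ge(p/2)|\Delta|_*^2$. Finally, (4) and (5) give $\|\Delta\cdot W_b\|_\phi\le2^n\|\Delta\cdot X\|_\phi$.

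(b) Let $\mathcal A=\{e:\|(P_ke)_k\|_\diamond\le1\}$. Write $W_0=\sum_sY_s$, where $Y_s=(P_{t-1-s}\varepsilon_s)_{J\le t<3J}$. These summands are independent and symmetric. We have $\|Y_s\|_\diamond\le\|(P_k\varepsilon_s)_k\|_\diamond$, with equality for $J\le s<2J$. Lévy's inequality and (8) give
$$1-(1-q)^J\le\mathbb P(\max_s\|Y_s\|_\diamond>1)\le2\,\mathbb P(\|W_0\|_\diamond>1)\le1/72.$$
Thus $q\le C/N$.

(c) Let $W'=\sum_sY_s1\{\varepsilon_s\in\mathcal A\}$. By symmetry, $2W'-W_0$ has the law of $W_0$. Hence $\mathbb P(\|W'\|_\diamond>1)\le1/72$.

We use the following case of the Hoffmann-Jørgensen inequality [Ledoux and Talagrand, 1991, Proposition 6.8]. If independent symmetric summands have norm at most $1$, and their sum has norm above $1$ with probability at most $1/72$, then the second moment of that norm is bounded by an absolute constant. So $\mathbb E\|W'\|_\diamond^2\le C$.

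By (5), $z_t=\sum_id_i\tilde w_{t-ij}$, where $\tilde w_t=\sum_{s\ge0}P_{t-1-s}\varepsilon_s'$. On an interval of length $2J$, the sequence $\tilde w$ is distributed as $W'$, possibly with some summands omitted. By Jensen's inequality, omitting them cannot increase the second moment. At most $3b_0$ such intervals cover $[0,N)$, and only $i\le6nb_0$ contribute. The triangle inequality and (4) give (c).

(d) The $2J$ entries of $W'$ are identically distributed. So the first bound follows from (6) and $\mathbb E\|W'\|_\diamond^2\le C$.

For the second, (8) shows that $\sum_{J\le t<3J}\phi(\langle\Delta,w_t\rangle)\le R$ with probability at least $1/2$. On that event, at least half of the terms are at most $R/J\le1/2$. Consequently,
$$\mathbb P\big(|\langle\Delta,w_J\rangle|\le\sqrt{2R/J}\big)\ge1/4.$$
If independent variables $\xi_k$ have densities at most $\sigma$, then $\sum_ka_k\xi_k$ has density at most $\sqrt2\sigma/\|a\|_2$ [Rudelson and Vershynin, 2015, Theorem 1.2]. Applying this with $a_k=\|P_k^\top\Delta\|$ gives $\|a\|_2^2\le256\sigma^2R/J$. □

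## B Proof of Lemma 2

**Lemma 2.** *There is a level $R$, depending only on $n,\gamma,\sigma,\eta$, such that the following holds for all sufficiently large $N$, every $x_0$ and each row of $F$. With probability at least $1-5\eta$, the error $\Delta$ of every absolute-loss minimizer on the segment satisfies $|\Delta|_*\le1$.*

*Proof.* Let $\mathcal T=\{0\le t<N:\varepsilon_t\notin\mathcal A\}$. Let $\mathcal G$ be generated by $x_0$, $\mathcal T$ and $(\varepsilon_t)_{t\in\mathcal T}$. The sequence $m=X-z$ is $\mathcal G$-measurable, and so is the norm
$$\|\Delta\|_{\mathcal G}=\|\Delta\cdot m\|_\phi+|\Delta|_*.$$

*Step 1: comparison of norms.* Except with probability $3\eta$, Lemma 1(a) holds, $\|z\|_\diamond\le C$, and $\mathbb E[\|z\|_\diamond^2\mid\mathcal G]\le C$. The triangle inequality then gives
$$c\|\Delta\|_{\mathcal G}\le\|\Delta\cdot X\|_\phi\le C\|\Delta\|_{\mathcal G}\qquad\text{for all }\Delta. \tag{9}$$

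*Step 2: the times in $\mathcal T$ are negligible.* Let $\ell=\lceil N^{3/4}\rceil$. The elements of $\mathcal T\cup\{-1\}$ are more than $n\ell$ apart, except with probability $(1+Nq)n\ell q\le CN^{-1/4}$. Suppose they are, and take $t\in\mathcal T$. Then $m_{s+1}=Fm_s$ for $t-n\ell\le s<t$. For each $1\le k\le\ell$, Cayley–Hamilton for $F^k$ gives
$$|\langle\Delta,m_t\rangle|\le\sum_{i=1}^n\binom ni|\langle\Delta,m_{t-ik}\rangle|.$$
Averaging over $k$ and using (6),
$$|\langle\Delta,m_t\rangle|\le\frac{2^n}{\ell}\sum_{s<N}|\langle\Delta,m_s\rangle|\le C\sqrt R\,N^{-1/4}\|\Delta\|_{\mathcal G}.$$

Next, the event $\{t\in\mathcal T\}$ is independent of $z_t$. Expanding $\Delta$ in a $|\cdot|_*$-orthonormal basis and using (6),
$$\mathbb E\sum_{t\in\mathcal T}\sup_{|\Delta|_*\le1}|\langle\Delta,z_t\rangle|\le3nq\sqrt{NR}\,\mathbb E\|z\|_\diamond\le C\sqrt{R/N}.$$
Since $\mathbb E|\mathcal T|\le C$, Markov's inequality shows that for large $N$, except with probability $\eta$,
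$$\sum_{t\in\mathcal T}|\langle\Delta,x_t\rangle|\le\|\Delta\|_{\mathcal G}\qquad\text{for all }\Delta. \tag{10}$$

*Step 3: the objective at one point.* Let $\xi_t$ be the noise coordinate of the chosen row, and put $u_t=\langle\Delta,x_t\rangle$. The estimation error minimizes the convex function
$$\Lambda(\Delta)=\sum_{t<N}(|\xi_t-u_t|-|\xi_t|).$$
Let $\bar\varphi(u)=\mathbb E[|\xi-u|-|\xi|\mid\varepsilon\in\mathcal A]$, so that $|\bar\varphi(u)-\varphi(u)|\le2q|u|$. Because
$$0\le|u|+|\xi|-|\xi-u|\le2\min(|u|,|\xi|),$$
the corresponding conditional variance is at most $8\min(u^2,|u|\mathbb E|\xi|)\le C\phi(u)$.

Let $\Delta$ be $\mathcal G$-measurable with $\|\Delta\|_{\mathcal G}\le4$. Given $\mathcal G$, the noise vectors at times outside $\mathcal T$ are i.i.d. with the law of $\varepsilon$ conditioned on $\mathcal A$. Therefore
$$Z(\Delta)=\sum_{t\notin\mathcal T}\big(|\xi_t-u_t|-|\xi_t|-\bar\varphi(u_t)\big)$$
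is a sum of martingale differences. Also $\|u\|_\phi\le4(1+\|z\|_\diamond)$. So (6) gives $\mathbb E[Z(\Delta)^2\mid\mathcal G]\le CR$ whenever $\mathbb E[\|z\|_\diamond^2\mid\mathcal G]\le C$. On the events (9) and (10),
$$\Big|\Lambda(\Delta)-\sum_{t<N}\varphi(u_t)\Big|\le|Z(\Delta)|+2q\sum_{t<N}|u_t|+2\sum_{t\in\mathcal T}|u_t|\le|Z(\Delta)|+C. \tag{11}$$

*Step 4: convexity.* Let $\mathcal N$ be a $\mathcal G$-measurable $\varrho$-net of the unit sphere of $\|\cdot\|_{\mathcal G}$, with $\varrho\le1/2$ and $|\mathcal N|\le(3/\varrho)^n$. By Chebyshev's inequality, $|Z|\le R^{3/4}$ on $\mathcal N\cup4\mathcal N$, outside an additional event of probability $C\varrho^{-n}R^{-1/2}$. For large $R$, (6), (9) and (11) then give
$$\Lambda\ge c_1R\ \text{ on }\mathcal N,\qquad\Lambda\le C_1R\ \text{ on }4\mathcal N,$$
where $c_1,C_1$ depend on neither $R$ nor $\varrho$. The convex hull of $4\mathcal N$ contains the ball of radius $2$, so $\Lambda\le C_1R$ on that ball.

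For $\Delta$ on the unit sphere, choose $\Delta_0\in\mathcal N$ within distance $\varrho$, and put $\Delta'=\Delta_0+(\Delta_0-\Delta)/\varrho$. Then $\|\Delta'\|_{\mathcal G}\le2$, and convexity gives
$$\Lambda(\Delta)\ge(1+\varrho)\Lambda(\Delta_0)-\varrho\Lambda(\Delta')\ge(c_1-\varrho C_1)R.$$
Choose first $\varrho<c_1/C_1$, then $R$ large with $C\varrho^{-n}R^{-1/2}\le\eta$, and then $N$ large. Now $\Lambda$ is positive on the sphere and $\Lambda(0)=0$. Every minimizer therefore satisfies $|\Delta|_*\le\|\Delta\|_{\mathcal G}<1$. □

## C Proof of Theorem 1(i)

Take $5\eta=(2en)^{-(n+1)}$ and the level $R$ of Lemma 2. Both are now constants.

**Confidence.** Let $k_0=\lceil L\rceil$ be the number of segments. Lemma 2 applies to each segment conditionally on the past, with the same norm $|\cdot|_*$. For a given row, the probability that at least $k_0/(n+1)$ segments fail is at most
$$2^{k_0}(5\eta)^{k_0/(n+1)}=(en)^{-k_0}\le\delta/n.$$
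If fewer fail, the centerpoint also has error $|\Delta|_*\le1$. Otherwise, a closed halfspace separating it from this ellipsoid would contain only failed estimates. By (2), it remains to prove $\mathbb E\phi(\langle\Delta,x\rangle)\le Cr$ whenever $|\Delta|_*\le1$.

**Extrapolation.** Let $\beta_k=\|(F^k)^\top\Delta\|$. The first sum in (5) has at most $n$ nonzero terms. By (4) and Lemma 1(d),
$$\sum_k\beta_k^2\le n\sum_id_i^2\sum_k\|P_k^\top\Delta\|^2\le\frac{C\max(1,\tau/N)^{2n-1}}N=C\tau h^2.$$
Let $s=\lceil\tau\log(4n)\rceil$. The nonleading coefficients of the characteristic polynomial of $F^s$ have total absolute value at most $(1+\frac1{4n})^n-1<1/3$. Cayley–Hamilton gives $\sum_{k\ge ns}\beta_k\le\frac13\sum_k\beta_k$. The Cauchy–Schwarz and Hölder inequalities then yield
$$\sum_k\beta_k\le\frac32\sum_{k<ns}\beta_k\le C\tau h,\qquad\sum_k\beta_k^\gamma\le C\tau h^\gamma.$$

**Risk.** Independent symmetric variables satisfy $\mathbb E|\sum Y_k|^\gamma\le\sum\mathbb E|Y_k|^\gamma$, as one sees by conditioning on their absolute values. Hence $\mathbb E|\langle\Delta,x\rangle|^\gamma\le C\tau h^\gamma$. Since $\phi(u)\le\min(|u|^\gamma,|u|)$,
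$$\mathbb E\phi(\langle\Delta,x\rangle)\le C\min(\tau h^\gamma,\tau^{1/\gamma}h). \tag{12}$$
This is the claim when $\tau\ge N$.

If $\tau<N$, write $x=x'+x''$, where $x'$ is the stationary state driven by $\varepsilon'$. Now $\sum_i|d_i|\le C$. So (5), convexity and Lemma 1(d) give $\mathbb E\phi(\langle\Delta,x'\rangle)\le C/N$. By Hölder's inequality and Lemma 1(b),
$$\mathbb E|\langle\Delta,x''\rangle|\le\sum_k\beta_k\,\mathbb E[\|\varepsilon\|1\{\varepsilon\notin\mathcal A\}]\le C\tau hN^{1/\gamma-1}.$$
As $1/N\le\tau hN^{1/\gamma-1}$ and $\phi$ is $1$-Lipschitz, $\mathbb E\phi(\langle\Delta,x\rangle)\le C\tau hN^{1/\gamma-1}$. Together with (12), this proves the claim. □

## D Proofs of Theorem 1(ii) and Corollary 1

From here on, $N=T/L$ again. Both lower bounds use the noise
$$\varepsilon=g+M\chi e_n,\qquad g\sim\mathsf N(0,I),\qquad\mathbb P(\chi=1)=\mathbb P(\chi=-1)=q/2,\qquad q=c_1M^{-\gamma}. \tag{13}$$
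Here $\chi\in\{-1,0,1\}$ is independent of $g$, $M^\gamma\ge\tau$ and $c_1\le1/16$. Assumption 2 holds because $\sigma\ge10n$. We call a time with $\chi\ne0$ a *shock*. Let $S$ be the shift matrix, with $Se_l=e_{l-1}$ and $Se_1=0$.

**Lemma 3.** *Under (13), let $h>0$ satisfy $hM\ge1$. Suppose that $|\langle\Delta,F^ke_n\rangle|\ge c'h$ for at least $c'\tau$ values of $k$, where $c'\le1$. Then $\mathbb E\phi(\langle\Delta,x\rangle)\ge c\,\tau hM^{1-\gamma}$, with $c$ depending only on $c'$ and $c_1$.*

*Proof.* Keep $m=\lceil c'\tau\rceil$ of these lags. By Jensen's inequality, deleting the Gaussian noise and the shocks at all other lags cannot increase the expectation. Exactly one retained lag carries a shock with probability $mq(1-q)^{m-1}\ge mq/2$. On that event, the loss is at least $\phi(c'hM)\ge c'^2hM/2$. □

**Two systems.** Take $h,M$ from (3), $c_1=1/16$ and $a=1-1/\tau$. For a small constant $c_0\le1/2$, set
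$$F_0=aI+S,\qquad F_1=F_0-\theta e_1e_1^\top,\qquad\theta=c_0h\tau^{1-n}.$$
The condition $N^n\ge\tau$ gives $\theta\le c_0/\tau$. So $a_i:=(F_i)_{11}$ lies in $[1-3/(2\tau),a]$, and both systems satisfy Assumption 1.

**Separation.** Let $m=\lceil\tau\rceil$. Since $(F_i-aI)^{n-1}e_n=e_1$ and $F_ie_1=a_ie_1$,
$$\big\langle\Delta,F_i^k(F_i^m-a^mI)^{n-1}e_n\big\rangle=\Delta_1a_i^k\Big(\sum_{l<m}a_i^la^{m-1-l}\Big)^{n-1}.$$
If $|\Delta_1|\ge\theta/2$ and $0\le k<m$, the right side has absolute value at least $ch$. The left side is a linear combination of the numbers $\langle\Delta,F_i^{k+lm}e_n\rangle$, $0\le l<n$, with coefficients of total absolute value at most $2^{n-1}$. So each residue class modulo $m$ contains a lag with response at least $ch$. By Lemma 3 and (2), under $F_i$,
$$|G_{11}-a_i|\ge\theta/2\quad\Longrightarrow\quad\mathcal E(G)\ge cr(\tau,N). \tag{14}$$

**A reference system.** We compare both systems with a third one, whose trajectory stays small. Let $D=\operatorname{diag}(\omega^{l-n})_{l=1}^n$, with $\omega$ and $F_*$ chosen as follows.

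- If $\tau\le N$, take $\omega=1/\tau$ and $F_*=F_0$.
- If $\tau>N$, take $\omega=c_2/N\le1/4$ and $F_*=F_0-\omega e_n\pi^\top D^{-1}$, where $\pi_l=\binom n{l-1}$.

We have $D^{-1}SD=\omega S$, and $S-e_n\pi^\top$ is the companion matrix of $(z+1)^n$. So in both cases $D^{-1}F_*D=a_*I+\omega V$, where $1/4\le a_*\le1-\omega$ and $V$ is nilpotent with $\|V\|\le C$. The binomial formula gives
$$\|D^{-1}F_*^kD\|\le C(1+k\omega)^{n-1}e^{-k\omega}. \tag{15}$$

Let $\nu$ be any initial law supported on the unit ball. Let $\mathbb Q_*,\mathbb Q_0,\mathbb Q_1$ be the trajectory laws for $F_*,F_0,F_1$, with initial law $\nu$ and purely Gaussian noise. By (15), $\mathbb E_*\|D^{-1}x_t\|^2\le C/\omega$. Therefore
$$\mathrm{KL}(\mathbb Q_*\|\mathbb Q_i)=\frac12\sum_{t<T}\mathbb E_*\|(F_*-F_i)x_t\|^2\le CT\big(\omega1\{\tau>N\}+\theta^2\omega^{1-2n}\big).$$
The right side equals $Cc_0^2L$ in the first case and $C(c_2+c_0^2c_2^{1-2n})L$ in the second. Choose $c_2$, and then $c_0$, to make it at most $L/16$.

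**Testing.** For any estimator $G$, one of the events $E_i=\{|G_{11}-a_i|\ge\theta/2\}$ has $\mathbb Q_*$-probability at least $1/2$. For that $i$, the data processing inequality gives
$$\mathbb Q_i(E_i)\ge\tfrac14e^{-2\mathrm{KL}(\mathbb Q_*\|\mathbb Q_i)}\ge\tfrac14e^{-L/8}.$$
Under (13), no shock occurs during the sample with probability $(1-q)^T\ge e^{-2qT}\ge e^{-L/8}$. Thus, under $F_i$ with initial law $\nu$,
$$\mathbb P(E_i)\ge\tfrac14\delta^{1/4}. \tag{16}$$
This exceeds $\delta$ when $\delta\le1/10$. Taking $\nu$ to be the point mass at $0$ and using (14) proves the bound on $\mathcal R^{\rm rest}$.

**Stationary start.** Entrywise, $0\le F_i\le F_0$, so $\|F_i^k\|\le C\tau^{n-1}e^{-k/(2\tau)}$. The Gaussian part of the stationary state therefore has covariance between $I$ and $C\tau^{2n-1}I$.

The shock part has norm at most $1$ if there was no shock in the preceding $C\tau\log(\tau M)$ steps. Since $M^\gamma\ge\tau$, we have $q\tau\log(\tau M)\le C\log\tau$. This event therefore has probability at least $\tau^{-C}$.

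It follows that both stationary laws dominate $\tau^{-C}\nu$, where $\nu$ is uniform on the unit ball. By (16), the failure probability is at least $\frac14\tau^{-C}\delta^{1/4}$. This exceeds $\delta$ when $\delta\le\tau^{-C_0}$ and $C_0$ is large. □

**Proof of Corollary 1.** For fixed $s>0$ and large $\tau$, the value $N=s\tau^\kappa$ lies between $\max(N_0,\tau^{1/n})$ and $\tau$. There $r=\min(s^{-n},s^{-n\gamma})$. Apply Theorem 1(i) with $s$ large and Theorem 1(ii) with $s$ small. The minimax risks are nonincreasing in $T$, which covers all shorter trajectories. □

## E Proof of Theorem 2

Use the noise (13) with $M=M_1$. Let $D=\operatorname{diag}(\tau^{n-l+1/2})_{l=1}^n$, $y_t=D^{-1}x_t$ and $v=c_3\sqrt\tau\,h_1$, where $c_3\le1/2$ is small. For $\zeta$ in the unit ball, define
$$F_\zeta=(1-2/\tau)I+S+ve_1\zeta^\top D^{-1},$$
$$A_\zeta=D^{-1}F_\zeta D=(1-2/\tau)I+S/\tau+v\tau^{1/2-n}e_1\zeta^\top.$$
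Since $v\tau^{1/2-n}\le c_3\tau^{-n/2}\le c_3/\tau$, the triangular matrix $F_\zeta$ satisfies Assumption 1. Also $\|A_\zeta\|\le1-1/(2\tau)$.

**The initial state reveals little.** Put
$$H_\zeta=\frac1\tau\sum_{k\ge0}A_\zeta^ke_ne_n^\top(A_\zeta^k)^\top,\qquad\Sigma_\zeta=\sum_{k\ge0}A_\zeta^kD^{-2}(A_\zeta^k)^\top.$$
The matrix $\Sigma_\zeta$ is the covariance of the Gaussian part of $y_0$. The matrix $H_0$ is positive definite and continuous in $\tau\ge4$. As $\tau\to\infty$, it converges to
$$\int_0^\infty e^{-4s}e^{sS}e_ne_n^\top e^{sS^\top}ds\succ0.$$
Moreover, $\|A_\zeta^k-A_0^k\|\le(c_3k/\tau)(1-\frac1{2\tau})^{k-1}$. So $H_\zeta$ and $\Sigma_\zeta$ are within $Cc_3$ of $H_0$ and $\Sigma_0$. For small $c_3$,
$$cI\preceq H_\zeta\preceq\Sigma_\zeta\preceq CI. \tag{17}$$

Shocks older than $C\tau\log(\tau M)$ steps shift $y_0$ by an arbitrarily small constant, if $C$ is large. Since $M^\gamma\ge\max(T,\tau\log\tau)$, the probability of any later shock before time $T$ is $O(c_1)$.

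Let $\mathbb Q_\zeta$ be the trajectory law for $F_\zeta$ with purely Gaussian noise and $y_0\sim\mathsf N(0,\Sigma_0)$. For small $c_1$ and $c_3$, the stationary trajectory law is therefore within $1/10$ of $\mathbb Q_\zeta$ in total variation.

**A poorly observed direction.** Choose $C_2$ such that $\|y_0\|\le C_2$ with $\mathbb Q_\zeta$-probability at least $0.99$, and condition on such a $y_0$. Then $\mathbb E_\zeta\|y_t\|^2\le C$. We claim that some unit vector $w$, depending on $y_0$ but not on $\zeta$, satisfies
$$\mathbb E_\zeta\langle w,y_t\rangle^2\le C\min(1,T/\tau)^{n-1}\qquad(t<T). \tag{18}$$

For $T\ge\tau$, any unit vector works. Otherwise, let $d=\lfloor n/2\rfloor+1$. Choose $w\in\operatorname{span}(e_1,\dots,e_d)$ orthogonal to the $d-1$ vectors $y_0,Sy_0,\dots,S^{d-2}y_0$. Then $\langle w,y_t\rangle$ is a sum of three terms.

- The initial state contributes $\langle w,A_0^ty_0\rangle$. By the binomial formula, its square is at most $C(T/\tau)^{2(d-1)}$.
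- The noise propagated by $A_0$ has variance at most $C(T/\tau)^{2(n-l)+1}$ in coordinate $l$, and only $l\le d$ matters.
- The remainder $\sum_{s<t}\langle w,A_0^{t-1-s}(A_\zeta-A_0)y_s\rangle$ has $L^2$ norm at most $CTv\tau^{1/2-n}\le C(T/\tau)^{(n-1)/2}$.

Both $2(d-1)$ and $2(n-d)+1$ are at least $n-1$. This proves (18).

**Testing.** Let $b=1/(100n)$ and $\|\zeta\|\le1-b$. Given $y_0$, the Kullback–Leibler divergence of $\mathbb Q_\zeta$ from $\mathbb Q_{\zeta+bw}$ is
$$\tfrac12b^2v^2\sum_{t<T}\mathbb E_\zeta\langle w,y_t\rangle^2\le Cc_3^2.$$
For small $c_3$, their conditional total variation distance is at most $0.01$.

Given an estimator $G$, write the first row of $G-F_0$ as $v\hat\zeta^\top D^{-1}$. Let $\psi(\zeta)=\mathbb Q_\zeta(\|\hat\zeta-\zeta\|\ge b/2\mid y_0)$. Then $\psi(\zeta)+\psi(\zeta+bw)\ge0.99$. So the average of $\psi$ over the unit ball is at least $0.99(1-b)^n/2\ge0.49$.

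The law of $y_0$ under $\mathbb Q_\zeta$ does not depend on $\zeta$. Averaging over $y_0$ and returning to the stationary law, we find a $\zeta$ for which $\|\hat\zeta-\zeta\|\ge b/2$ with probability at least $0.99\cdot0.49-0.1>1/4$.

**Risk.** The first row $\Delta$ of $G-F_\zeta$ satisfies
$$\langle\Delta,F_\zeta^ke_n\rangle=c_3h_1\langle\hat\zeta-\zeta,A_\zeta^ke_n\rangle.$$
For a unit vector $u$, the numbers $\langle u,A_\zeta^ke_n\rangle^2$ are at most $e^{-k/\tau}$, and by (17) they sum to at least $c\tau$. Hence at least $c'\tau$ of them exceed a constant $c'>0$. On the event $\|\hat\zeta-\zeta\|\ge b/2$, Lemma 3 and (2) give $\mathcal E(G)\ge c\tau h_1M_1^{1-\gamma}$. □

## F Proof of Corollary 2

The class of systems grows with $\tau$. So the lower bounds follow from Theorem 1(ii) at $\tau=N$, where $r(N,N)=N^{1-\gamma}$.

For the upper bound, write $F=a$, $\widehat F=\hat a$ and $\tau_a=1/(1-|a|)$. Here $P_k=a^k$ for $0\le k<j$. On the event of probability $1-\delta$ from Appendix C, Lemma 1(d) gives
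$$|\hat a-a|\le\frac{C_1}{\sqrt{N\min(N,\tau_a)}}. \tag{19}$$
Output $\operatorname{sign}(\hat a)$ if $|\hat a|\ge1-(1+C_1)/N$, and output $\hat a$ otherwise.

If there is no rounding, (19) forces $\tau_a<N$. Appendix C, applied with $\tau=N$, then bounds the risk by $CN^{1-\gamma}$.

If there is rounding, (19) gives
$$\frac1{\tau_a}\le\frac{1+C_1}N+\frac{C_1}{\sqrt{N\min(N,\tau_a)}},$$
so $\tau_a\ge cN$. For large $N$, the signs of $\hat a$ and $a$ then agree, and the rounded estimate has error exactly $1/\tau_a$. Since $\mathbb E|x|^\gamma\le\sigma\tau_a$, its excess risk is at most $C\tau_a^{1-\gamma}\le CN^{1-\gamma}$. □
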